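\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\title{\textbf{Approximate capacity of the beamsplitter multiple-access channel via an uncertainty relation between scales}}
\author{Claude}
\date{Autonomous unpublished manuscript}
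\begin{document}
\maketitle

\begin{abstract}
Several senders shine light into a beamsplitter, and a receiver holding one output port must recover their messages. Yen and Shapiro found the sum capacity of this channel, but the known bounds on the rate of a weakly coupled sender can differ by an arbitrarily large factor. We study the lossless device under mean photon-number constraints, with arbitrary quantum codewords and no shared entanglement. For two senders, we give an explicit pentagon that contains the capacity region up to a universal constant and is achievable up to $O(1+\sqrt C)$ bits, where $C$ is the sum capacity. If both senders have $N$ photons and the weak sender has transmissivity $N^{-\alpha}$, its largest rate is $[1-\dist(1,\alpha\zz)]\log N+O_\alpha(1)$, a sawtooth with infinitely many teeth. Gaussian codewords reach only $(1-\alpha/2)^+\log N+O(1)$, which is half the optimum at $\alpha=1$. At fixed transmissivity and sufficiently high energy, however, they are optimal within a universal constant. For any fixed number of senders whose relative transmissivities and photon numbers are powers of a large parameter, we determine the whole region to leading order by a linear program. The converses rest on an uncertainty relation: no state can resolve displacements at two reciprocal scales. The codes use nested grid states. The exact region at finite energy remains open.
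\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}
The simplest optical multiple-access channel is a beamsplitter. Two senders control its inputs, with at most $N_1$ and $N_2$ photons per use on average. The receiver obtains the mode
\begin{equation}\label{eq:bs}
 \hat b=\sqrt\eta\,\hat a_1+\sqrt{1-\eta}\,\hat a_2,\qquad 0<\eta\le\tfrac12,
\end{equation}
and the other output is discarded. The only noise is the quantum noise of the states that the senders choose.

Let $g(N)$ be the entropy of a thermal state with $N$ photons, and put $N_B\coloneqq\eta N_1+(1-\eta)N_2$. Yen and Shapiro~\cite{YS} showed that coherent states achieve
\begin{equation}\label{eq:coherent}
 R_1\le g(\eta N_1),\qquad R_2\le g((1-\eta)N_2),\qquad R_1+R_2\le g(N_B),
\end{equation}
and that every code obeys
\begin{equation}\label{eq:YSouter}
 R_1\le g(N_1),\qquad R_2\le g(N_2),\qquad R_1+R_2\le g(N_B).
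\end{equation}
They also found that squeezing enlarges \eqref{eq:coherent}. They left open how far one can reach into the corners of \eqref{eq:YSouter}, and noted that non-Gaussian states might be needed. For fixed $\eta$, the two regions agree to leading order at high energy. Their distance can be as large as $\log(1/\eta)$, however, so they say little about a weakly coupled sender. The individual bounds in \eqref{eq:YSouter} come from giving the receiver all outputs, as do the later bounds of Shi and Zhuang for noisy channels~\cite{SZ}.

Wilde~\cite[Section~9]{Wilde} recently derived the coherent-state region for any number of ports from an elementary form of Sen's simultaneous decoder~\cite{Sen}. That work sets aside optimality over nonclassical inputs. Its decoding theorem applies to arbitrary signal states, so what is missing is the right choice of states and a matching converse. For a single-mode Gaussian channel with one sender, Gaussian states are optimal~\cite{GGCH,ALG}. We show that with two senders they can lose half of the rate, and we identify what replaces them.

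\subsection{Summary of contributions}
We approximate the capacity region with explicit control over its dependence on the channel, as Etkin, Tse, and Wang did for the classical interference channel~\cite{ETW}. All results concern a lossless device, average error, mean photon-number constraints, and no shared entanglement. The converses allow codewords entangled across channel uses.

For two senders, define
\begin{equation}\label{eq:parameters}
 a\coloneqq\log\frac{1-\eta}{\eta},\qquad
 \Lambda\coloneqq\log\bigl(1+\eta(1+N_1)(1+N_B)\bigr).
\end{equation}
Theorem~\ref{thm:two} adds one inequality to \eqref{eq:YSouter}:
\begin{equation}\label{eq:intro-bound}
 R_1\le\tfrac12\Lambda+\tfrac12\dist(\Lambda,2a\zz)+21 .
\end{equation}
It also shows that the resulting pentagon is achievable within $O(1+\min\{a,\Lambda/a\})$ bits. This gap is bounded when $\eta,N_1,N_2$ are fixed powers of a common parameter. It is always at most of the order of one plus the square root of the sum capacity.

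Theorem~\ref{thm:gaussian} shows that Gaussian codewords attain the first term of \eqref{eq:intro-bound} and no more, up to a universal constant. The oscillating term is thus the gain from non-Gaussian light; see Figure~\ref{fig:saw}. The same theorem bounds this gain by $O(1+a^3/\Lambda)$. The oscillations therefore fade when the energy grows at fixed $\eta$, and squeezed states are then optimal within a constant independent of $\eta$.

Theorem~\ref{thm:k} treats any fixed number of senders. It gives the leading-order capacity region, also called the generalized degrees-of-freedom region, as a linear program. Its converse holds whenever the parameters have limiting exponents. Its achievability part requires an arithmetic condition on the transmissivities, which holds for all exact power laws and is automatic for almost all exponents.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=.8\linewidth,height=6cm,xmin=0,xmax=2.1,ymin=0,ymax=1.1,
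 xlabel={$\alpha$},ylabel={$\lim R_1/\log N$},
 legend style={draw=none,font=\small,at={(.99,.86)},anchor=north east}]
\addplot[very thick] coordinates {(.1111,1)(.1176,.9412)(.125,1)(.1333,.9333)(.1429,1)(.1538,.9231)(.1667,1)(.1818,.9091)(.2,1)(.2222,.8889)(.25,1)(.2857,.8571)(.3333,1)(.4,.8)(.5,1)(.6667,.6667)(1,1)(2,0)};
\addlegendentry{all states}
\addplot[thick,dashed] coordinates {(0,1)(2,0)};
\addlegendentry{Gaussian states}
\addplot[thick,dotted] coordinates {(0,1)(1,0)};
\addlegendentry{coherent states}
\end{axis}
\end{tikzpicture}
\caption{The largest rate of the weak sender for $N_1=N_2=N$ and $\eta=N^{-\alpha}$. The teeth accumulate at $\alpha=0$. The outer bound \eqref{eq:YSouter} is the constant $1$.}
\label{fig:saw}
\end{figure}

\subsection{Organization of the paper}
Section~\ref{sec:notation} collects standard facts. Section~\ref{sec:two} states the two-sender results and explains them through examples. Section~\ref{sec:uncertainty} proves the uncertainty relation, Section~\ref{sec:converse} proves the two-sender converses, and Section~\ref{sec:codes} constructs the codes. Section~\ref{sec:k} treats $k$ senders. Section~\ref{sec:relation} discusses earlier work and limitations, and Section~\ref{sec:conclusion} concludes.

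\section{Notation and preliminary facts}\label{sec:notation}
Logarithms are to base two. We write $x^+\coloneqq\max\{x,0\}$ and $\|x\|\coloneqq\dist(x,\zz)$, and $|U|$ is the Lebesgue measure of $U\subseteq\rr$. Constants in $O(\cdot)$ are universal unless a subscript shows a dependence. All states have finite mean photon number.

\subsection{Gaussian channels and entropy}
We use the standard facts about bosonic modes in~\cite{Serafini}. The function $g(N)=(N+1)\log(N+1)-N\log N$ is increasing and concave, with
\begin{equation}\label{eq:g}
 g(1)=2,\qquad \log(1+N)\le g(N)\le\log(1+N)+\log e .
\end{equation}
An $n$-mode state with $N$ photons per mode on average has entropy $H\le ng(N)$.

Let $Z\in\mathbb C^n$ have independent circular Gaussian entries of unit variance. The additive-noise channel $\cN_\nu$ displaces its input by $\sqrt\nu Z$. Like every random displacement, it cannot decrease entropy. The channel $\cN_1$ is heterodyne detection followed by preparation of the observed coherent state. Let $\cL_\lambda$ be the pure-loss channel of transmissivity $\lambda$, and let $\cA_G$ be the quantum-limited amplifier of gain $G$, each acting on all $n$ modes. They scale displacements by $\sqrt\lambda$ and $\sqrt G$, and
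\begin{equation}\label{eq:compose}
 \cN_\nu\cN_{\nu'}=\cN_{\nu+\nu'},\qquad
 \cL_\lambda\cN_\nu=\cN_{\lambda\nu}\cL_\lambda,\qquad
 \cN_\nu=\cA_{1+\nu}\cL_{1/(1+\nu)} .
\end{equation}
We need Holevo's entropy-gain inequalities~\cite{Holevo}:
\begin{equation}\label{eq:gain}
 H(\cL_\lambda(\rho))\ge H(\rho)+n\log\lambda,\qquad
 H(\cA_G(\rho))\ge H(\rho)+n\log G .
\end{equation}
They follow by applying monotonicity of relative entropy to $\rho$ and a thermal state whose temperature tends to infinity.

\subsection{The channel and its codes}\label{subsec:codes}
The $k$-sender channel has output $\hat b=\sum_{i=1}^k\sqrt{\eta_i}\,\hat a_i$, where $\eta_i>0$ and $\sum_i\eta_i=1$. In a code of length $n$, Sender~$i$ maps a uniform message $M_i$ to an arbitrary $n$-mode state. Its photon number, averaged over messages, is at most $nN_i$. The messages are independent, and the receiver makes any measurement on $B^n$. The capacity region $\cC$ is the closure of the set of rates achievable with vanishing average error. We put $R(S)\coloneqq\sum_{i\in S}R_i$ for nonempty $S\subseteq[k]$. A region is \emph{achievable within $\gamma$ bits} if $((R_i-\gamma)^+)_i\in\cC$ for each of its points $R$.

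By Fano's inequality and the Holevo bound, for each $R\in\cC$ and $\varepsilon>0$ there is a code with
\begin{equation}\label{eq:fano}
 R(S)\le\tfrac1nI(M_S;B^n|M_{S^c})+\varepsilon\qquad\text{for all }S.
\end{equation}
Conversely, let independent finite-valued variables $X_i$ select input states that each satisfy the photon constraint. Then every nonnegative $R$ with
\begin{equation}\label{eq:direct}
 R(S)\le I(X_S;B|X_{S^c})\qquad\text{for all }S
\end{equation}
is achievable. For finite-dimensional outputs this is Winter's theorem~\cite{Winter}; see \cite[Theorem~6.1]{Wilde} for a proof by simultaneous decoding. To apply it here, let the receiver replace all Fock levels above a cutoff by a flag. As the cutoff grows, the finitely many output states converge in trace norm, and mutual information is lower semicontinuous.

We describe a received power $2^s$ by its \emph{level} $s$. The relevant levels are
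\begin{equation}\label{eq:levels}
 v_i\coloneqq\log\eta_i,\qquad t_i\coloneqq v_i+\ell_i,\qquad
 t_S\coloneqq\max_{i\in S}t_i,\qquad f\coloneqq\max_i(v_i-\ell_i),
\end{equation}
where $\ell_i\coloneqq\log(1+N_i)$. Sender~$i$'s vacuum noise arrives at level $v_i$, and its full power arrives at level $t_i$. We call $f$ the \emph{floor}. The reflection about $v_i$ is $r_i(s)\coloneqq2v_i-s$.

\section{Two senders: the region and its mechanism}\label{sec:two}

\subsection{Statement of the results}
Consider \eqref{eq:bs}, with $a$ and $\Lambda$ as in \eqref{eq:parameters}. Let $\cP(r)$ be the set of nonnegative pairs satisfying \eqref{eq:YSouter} and $R_1\le r$. For $\lambda\ge0$, define the staircase
\begin{equation}\label{eq:staircase}
 \Sigma(\lambda)\coloneqq\min_{j=0,1,2,\ldots}\max\{ja,\lambda-ja\}
 =\tfrac12\lambda+\tfrac12\dist(\lambda,2a\zz).
\end{equation}
It is nondecreasing and $1$-Lipschitz.

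\begin{theorem}[Two-sender capacity region]\label{thm:two}
There is a universal constant $K$ such that, for all $0<\eta\le1/2$ and $N_1,N_2\ge0$:
\begin{enumerate}
\item[(a)] $\cC\subseteq\cP(\Sigma(\Lambda)+21)$.
\item[(b)] $\cP(\Sigma(\Lambda))$ is achievable within $K(1+\min\{a,\Lambda/a\})$ bits, where the minimum is zero if $a=0$.
\end{enumerate}
\end{theorem}
Note that $\min\{a,\Lambda/a\}\le\sqrt\Lambda\le\sqrt{2g(N_B)+1}$.

\begin{theorem}[The reach of Gaussian codewords]\label{thm:gaussian}
There is a universal constant $K$ such that, for all $0<\eta\le1/2$ and $N_1,N_2\ge0$:
\begin{enumerate}
\item[(a)] Gaussian codewords achieve $\cP(\Lambda/2)$ within $K$ bits.
\item[(b)] If Sender~2 uses only mixtures of multimode Gaussian states, every achievable pair lies in $\cP(\Lambda/2+K)$, whatever Sender~1 does.
\item[(c)] For unrestricted codewords, $\cC\subseteq\cP\bigl(\Lambda/2+K(1+a^3/\Lambda)\bigr)$.
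\end{enumerate}
\end{theorem}

\begin{corollary}[Equal energies]\label{cor:equal}
Let $N_1=N_2=N$, and let $C_1$ be the largest achievable $R_1$.
\begin{enumerate}
\item[(a)] If $\eta=N^{-\alpha}$ with $\alpha>0$ fixed, then as $N\to\infty$,
\[
 C_1=[1-\dist(1,\alpha\zz)]\log N+O_\alpha(1).
\]
With Gaussian codewords, the largest rate is $(1-\alpha/2)^+\log N+O(1)$.
\item[(b)] If $\eta$ is fixed, then $\limsup_{N\to\infty}|C_1-\log(\sqrt\eta\,N)|$ is at most a universal constant.
\item[(c)] Along some sequence of channels with $\Lambda\to\infty$, the gap between $\cP(\Sigma(\Lambda))$ and $\cC$ is of order $\sqrt\Lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), substitute $a=\alpha\log N+O(1)$ and $\Lambda=(2-\alpha)^+\log N+O(1)$, and use $\dist(2-\alpha,2\alpha\zz)=\alpha-2\dist(1,\alpha\zz)$. Part~(b) follows from Theorem~\ref{thm:gaussian}(a) and~(c). For (c), let $a\to\infty$ and $\log(1+N)=ja$, where $j=\lceil4Ka\rceil$ and $K$ is the constant of Theorem~\ref{thm:gaussian}. Then $\Lambda=(2j-1)a+O(1)$, so the pentagon reaches $R_1=ja-O(1)$. Theorem~\ref{thm:gaussian}(c) gives $C_1\le ja-a/4+O(1)$.
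\end{proof}

The proofs use the abbreviations
\begin{equation}\label{eq:xy}
 x\coloneqq\ell_1-a,\qquad y\coloneqq\max\{x,\ell_2\},\qquad
 m\coloneqq\frac{x+y}2,\qquad h\coloneqq\frac{y-x}2 .
\end{equation}
Since $\eta(1+N_1)=(1-\eta)2^x$ and $1+N_B=(1-\eta)(2^x+2^{\ell_2})$,
\begin{equation}\label{eq:compare}
 |\Lambda-2m^+|\le2,\qquad g(N_B)\le y+3 .
\end{equation}

\subsection{Why the rate oscillates}
This subsection is motivation and is not used in the proofs. Let $c(s)\in[0,1]$ be the fraction of the two quadratures in which a state reveals displacements of level $s$. The vacuum has $c=1$ above level zero and $c=0$ below it. A squeezed state with $N$ photons has $c=1/2$ on $[-\log N,\log N]$. A grid state~\cite{GKP} reveals both quadratures accurately, but only modulo its lattice~\cite{DTW}. It has $c=1$ on $[-\log N,0]$ and $c=0$ on $[0,\log N]$. In each case $c(s)+c(-s)=1$.

The receiver can resolve a level only if both inputs permit it. The strong sender imposes $c(s)+c(-s)\le1$, and the weak sender imposes the same constraint reflected about $-a$. With equal energies, the weak sender's rate is the integral of $c$ over the window $[-\log N,\log N-a]$.

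If $\log N=a$, the window is $[-a,0]$. Both reflections move it off itself, and one grid state resolves all of it. If $\log N=3a/2$, the window is an interval symmetric about $-a$ followed by one symmetric about $0$. At most half of it can be resolved, so squeezing is already optimal. If $\log N=2a$, the set $[-2a,-a]\cup[0,a]$ avoids both of its mirror images. Two nested grids resolve it and restore the rate $\log N$. Each further tooth in Figure~\ref{fig:saw} uses one more grid.

\section{An uncertainty relation between scales}\label{sec:uncertainty}
We now make the function $c$ precise for arbitrary multimode states.

\subsection{Entropy under added noise}
For an $n$-mode state $\rho$ and $0\le\nu\le\nu'$, define
\begin{equation}
 F_\rho(\nu)\coloneqq\tfrac1nH(\cN_\nu(\rho)),\qquad
 \Delta_\rho(\nu,\nu')\coloneqq F_\rho(\nu')-F_\rho(\nu).
\end{equation}
Then $n\Delta_\rho(\nu,\nu')$ is the mutual information between $Z$ and the state $\cN_\nu(\rho)$ displaced by $\sqrt{\nu'-\nu}\,Z$. This quantity and the arguments in the next lemma come from work on quantum entropy power inequalities~\cite{KS,DPT}.

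\begin{lemma}[Elementary properties]\label{lem:basic}
Let $\rho$ have $N$ photons per mode, and let $\rho_B$ be the channel output for the input $\rho_1\otimes\cdots\otimes\rho_k$.
\begin{enumerate}
\item[(i)] $\Delta_\rho(\nu,\nu')$ is nonnegative and convex in $\rho$. For $\nu>0$, it is at most $\log(\nu'/\nu)$.
\item[(ii)] $\log(1+\nu)\le F_\rho(\nu)\le g(N+\nu)$.
\item[(iii)] $\Delta_{\rho_B}(\nu,\nu')\le\Delta_{\rho_i}(\nu/\eta_i,\nu'/\eta_i)$ for every $i$.
\item[(iv)] If $k=2$, then
$\Delta_{\rho_B}(\nu,\nu+\tau)\le\sum_{i=1}^2\Delta_{\rho_i}\bigl(\frac{\nu}{2\eta_i},\frac{\nu}{2\eta_i}+\frac{\tau}{4\eta_i}\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Revealing a mixture label independent of $Z$ cannot decrease the information about $Z$, which gives convexity. The displaced state can be prepared from the classical vector $\sqrt{\nu'-\nu}\,Z+\sqrt\nu Z'$, where $Z'$ is an independent copy of $Z$. This vector carries $n\log(\nu'/\nu)$ bits about $Z$.

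(ii) The lower bound follows from \eqref{eq:compose} and \eqref{eq:gain}. The upper bound is the maximum-entropy bound.

(iii) Displacing input $i$ by $z/\sqrt{\eta_i}$ displaces the output by $z$. Apply both the noise and the signal at that input, and use data processing.

(iv) At each input $i$, add independent noise of variance $\nu/(2\eta_i)$ and displace by $\sqrt{\tau/(4\eta_i)}\,Z$. The output receives noise $\nu$ and displacement $\sqrt\tau Z$. The inputs $A_1,A_2$ are in a product state given $Z$, so $I(Z;B)\le I(Z;A_1A_2)\le I(Z;A_1)+I(Z;A_2)$.
\end{proof}

\subsection{Reciprocal scales}
\begin{theorem}[Uncertainty relation between scales]\label{thm:uncertainty}
Every pure $n$-mode state $\psi$ satisfies
\begin{equation}\label{eq:duality}
 |F_\psi(\nu)-F_\psi(1/\nu)-\log\nu|\le2\qquad(\nu>0).
\end{equation}
Every $n$-mode state $\rho$ with $N$ photons per mode satisfies, for $0<\nu\le\nu'$,
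\begin{align}
 \Delta_\rho(\nu,\nu')+\Delta_\rho(1/\nu',1/\nu)&\le\log(\nu'/\nu)+4,\label{eq:reflection}\\
 \Delta_\rho(0,\nu)&\le\log(1+\nu(1+N))+4.\label{eq:floor}
\end{align}
\end{theorem}
\begin{proof}
Put $\lambda\coloneqq1/(1+\nu)$ and $E(\lambda)\coloneqq\frac1nH(\cL_\lambda(\psi))$. Since $\cN_\nu=\cA_{1+\nu}\cL_\lambda$, the amplifier inequality in \eqref{eq:gain} gives $F_\psi(\nu)\ge E(\lambda)+\log(1+\nu)$. The loss inequality and $\lambda\nu=1-\lambda$ give
\[
 F_\psi(\nu)-\log(1+\nu)\le\tfrac1nH(\cL_\lambda\cN_\nu(\psi))
 =E(\lambda)+\Delta_{\cL_\lambda(\psi)}(0,1-\lambda).
\]
The state $\cL_\lambda(\psi)$ is the output of a beamsplitter whose vacuum input has transmissivity $1-\lambda$. Lemma~\ref{lem:basic}(iii), applied to that input, bounds the last term by $\Delta_{\mathrm{vac}}(0,1)=g(1)=2$. Hence
\begin{equation}\label{eq:sandwich}
 0\le F_\psi(\nu)-\log(1+\nu)-E(\lambda)\le2 .
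\end{equation}
Replacing $\nu$ by $1/\nu$ replaces $\lambda$ by $1-\lambda$. Up to a phase, $\cL_\lambda(\psi)$ and $\cL_{1-\lambda}(\psi)$ are the two marginals of a pure state, so $E(\lambda)=E(1-\lambda)$. Subtracting the two instances of \eqref{eq:sandwich} proves \eqref{eq:duality}.

For pure states, \eqref{eq:reflection} is the difference of \eqref{eq:duality} at $\nu'$ and at $\nu$. Also $F_\psi(\nu)\le g(N+1/\nu)+\log\nu+2$, which gives \eqref{eq:floor} by \eqref{eq:g}. Both bounds extend to mixed states by convexity of $\Delta_\rho$ and concavity of the logarithm.
\end{proof}

\section{The two-sender converse}\label{sec:converse}
Using \eqref{eq:reflection} once for each grid would lose a constant each time. To lose only one constant in total, we compare distant levels through the entanglement between the two outputs.

\subsection{Three estimates}
Decompose every codeword into pure states, and let $U_i$ record the message and the pure component of Sender~$i$. Independence gives $I(M_1;B^n|M_2)\le I(U_1;B^n|U_2)$. By \eqref{eq:YSouter} and \eqref{eq:fano}, it suffices to bound
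\[
 \chi\coloneqq\tfrac1nI(U_1;B^n|U_2)
\]
for independent random pure inputs $\psi_1,\psi_2$ that meet the photon constraints on average.

The discarded mode is $\hat e=\sqrt{1-\eta}\,\hat a_1-\sqrt\eta\,\hat a_2$. Let $\rho_B$ and $\rho_E$ be the two outputs for the input $\psi_1\otimes\psi_2$. Define $\cE\coloneqq\frac1n\ee H(\rho_B)$ and
\[
 \Phi_i(s)\coloneqq\ee F_{\psi_i}(2^s),\qquad
 \Phi_B(s)\coloneqq\ee F_{\rho_B}((1-\eta)2^s),\qquad
 \Phi_E(s)\coloneqq\ee F_{\rho_E}((1-\eta)2^s).
\]
These functions are nondecreasing and $1$-Lipschitz. Denote their derivatives by $c_1,c_2,c_B,c_E$. Theorem~\ref{thm:uncertainty} and Lemma~\ref{lem:basic}(ii) give
\begin{equation}\label{eq:Phi-basic}
 |\Phi_2(s)-\Phi_2(-s)-s|\le2,\qquad
 \Phi_i(s)\le\max\{s,\ell_i\}+3,\qquad
 \Phi_B(s),\Phi_E(s)\ge s-1 .
\end{equation}
Differentiating parts (iii) and (iv) of Lemma~\ref{lem:basic} gives, almost everywhere,
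\begin{gather}
 c_B(s)\le\min\{c_2(s),c_1(s+a)\},\qquad
 c_E(s)\le\min\{c_1(s),c_2(s+a)\},\label{eq:min}\\
 c_B(s+1)\le\tfrac12\bigl[c_2(s)+c_1(s+a)\bigr].\label{eq:stam}
\end{gather}

\begin{lemma}\label{lem:three}
Put $\delta(s)\coloneqq(c_2(s)-c_2(s+2a))^+$. Then
\begin{align}
 \chi&\le\Phi_2(x)-\cE+1,\label{eq:rate}\\
 \int_{-a}^\infty\delta(s)\,ds&\le\cE+11,\label{eq:drop}\\
 \int_\rr|c_2(s+1)-c_2(s)|\,ds&\le3\cE+a+13.\label{eq:variation}
\end{align}
\end{lemma}
\begin{proof}
\emph{The rate.} Fix $\psi_2$, and let Sender~1 transmit its average state. We bound the output entropy by three operations that cannot decrease it. First apply $\cN_1$ to Sender~1's state. It becomes a mixture of coherent states whose amplitude vector $\xi$ has mean power at most $2^{\ell_1}$ per mode. The output is now $\cL_{1-\eta}(\psi_2)$ displaced by $\sqrt\eta\,\xi$. Next apply $\cA_{1/(1-\eta)}$, which gives $\cN_{2^{-a}}(\psi_2)$ displaced by $2^{-a/2}\xi$. Finally, increase the noise from $2^{-a}$ to $2^x$.

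The resulting entropy is $nF_{\psi_2}(2^x)$ plus the information about $\xi$. That information passes through a classical complex Gaussian channel with signal-to-noise ratio at most one, so it is at most $n$. Averaging over $\psi_2$ and subtracting $n\cE$ proves \eqref{eq:rate}.

\emph{Levels separated by $2a$.} By \eqref{eq:min},
\[
 \delta(s)\le[c_2(s)-c_B(s)]+[c_1(s+a)-c_E(s+a)].
\]
By \eqref{eq:Phi-basic}, both $\Phi_2-\Phi_B$ and $\Phi_1-\Phi_E$ are at most $4$ at large arguments. Integration therefore gives
\begin{equation}\label{eq:drop-start}
 \int_{-a}^\infty\delta\le8+\Phi_B(-a)+\Phi_E(0)-\Phi_2(-a)-\Phi_1(0).
\end{equation}
For fixed inputs, apply $\cN_\eta$ to $B^n$ and $\cN_1$ to $E^n$, and call the results $B'$ and $E'$. Since $(1-\eta)2^{-a}=\eta$,
\[
 n[\Phi_B(-a)+\Phi_E(0)]\le\ee[H(B')+H(E')]=\ee[I(B';E')+H(B'E')].
\]
The system $E'$ is prepared from a classical measurement outcome, so $I(B';E')\le H(\rho_B)$.

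To bound $H(B'E')$, move the added noise to the inputs of the beamsplitter. It is correlated Gaussian noise, with variances $\eta^2+1-\eta\le1$ at input~1 and $\eta(1-\eta)+\eta\le2^{1-a}$ at input~2. A $2\times2$ covariance matrix is at most twice its diagonal. Adding more noise can thus produce independent noises of variances $2$ and $2^{2-a}$. It follows that
\[
 \tfrac1n\ee H(B'E')\le\Phi_1(1)+\Phi_2(2-a)\le\Phi_1(0)+\Phi_2(-a)+3 .
\]
Substitution into \eqref{eq:drop-start} proves \eqref{eq:drop}.

\emph{Neighboring levels.} Lemma~\ref{lem:basic}(iii) with $\nu=0$ gives $\Phi_B(s)-\cE\le\min\{\Phi_2(s),\Phi_1(s+a)\}$. Use this as $s\to-\infty$, and \eqref{eq:Phi-basic} as $s\to\infty$, to obtain
\[
 \int_\rr[c_2(s)-c_B(s)]\,ds\le\cE+4,\qquad
 \int_\rr[c_1(s+a)-c_B(s)]\,ds\le\cE+a+4 .
\]
Both integrands are nonnegative. By \eqref{eq:stam} and $c_B\le c_2$,
\[
 c_2(s+1)-c_2(s)\le[c_2(s+1)-c_B(s+1)]+\tfrac12[c_1(s+a)-c_B(s)].
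\]
The positive part of the left side thus has integral at most $(3\cE+a+12)/2$. Its signed integral over any bounded interval lies in $[-1,1]$. This proves \eqref{eq:variation}.
\end{proof}

We use \eqref{eq:drop} as follows. Let $U\subseteq[w,w+2a]$, and form $U'$ by moving finitely many pieces of $U$ to the right by multiples of $2a$. Telescoping along the translates, which do not overlap, gives
\begin{equation}\label{eq:transport}
 \int_{U'}c_2\ge\int_Uc_2-\int_w^{w'}\delta,\qquad w'\coloneqq\max\{w,\sup U'-2a\}.
\end{equation}

If $h>a$, then $m>x+a=\ell_1$, and so $R_1\le g(N_1)\le\Lambda/2+3$. This already implies all three converse statements. In the rest of this section we assume $0\le h\le a$.

\subsection{The staircase bound}
\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Fix an integer $j\ge0$. The interval $[ja-h,ja+h]$ arises as in \eqref{eq:transport} from a set $U\subseteq[-a,a]$. For even $j$ we take $U=[-h,h]$, and for odd $j$ we take $U=[-a,-a+h]\cup[a-h,a]$. In either case, the first inequality in \eqref{eq:Phi-basic} gives $\int_Uc_2\ge h-4$. By \eqref{eq:drop},
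\[
 \Phi_2(ja+h)-\Phi_2(ja-h)\ge h-\cE-15 .
\]
Since $x=m-h$ and $\ell_2\le m+h$, we also have
\[
 \Phi_2(x)\le\Phi_2(ja-h)+(m-ja)^+,\qquad
 \Phi_2(ja+h)\le\max\{ja,m\}+h+3 .
\]
Insert these three bounds into \eqref{eq:rate}. The entanglement $\cE$ cancels, leaving
\[
 \chi\le\max\{ja,m\}+(m-ja)^++19=\max\{ja,2m-ja\}+19 .
\]
Use $2m\le\Lambda+2$ and minimize over $j$.
\end{proof}

\subsection{Gaussian codewords and the high-energy limit}
\begin{proof}[Proof of Theorem~\ref{thm:gaussian}(b)]
Every Gaussian state is a mixture of pure Gaussian states, so we may take $\psi_2$ to be pure and Gaussian. Up to a displacement and a passive unitary, it is a product of squeezed vacua with no larger total photon number. Neither operation changes $F_{\psi_2}$. A squeezed vacuum with $N$ photons has
\[
 F(\nu)=g\Bigl(\sqrt{(\nu+\tfrac12)^2+2\nu N}-\tfrac12\Bigr),
\]
which is increasing and concave in $N$. Jensen's inequality bounds $\Phi_2(x)$ by this expression at $\nu=2^x$ and $N=N_2$. The radicand is $O(1+2^{x+y})$, so \eqref{eq:rate} gives $\chi\le m^++O(1)=\Lambda/2+O(1)$.
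\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}(c)]
From \eqref{eq:rate} and $\Phi_2(y)\le y+3$,
\begin{equation}\label{eq:high-start}
 \chi\le m+h+4-\cE-\int_x^yc_2 .
\end{equation}
Because $h\le a$, this suffices if $a\le1$ or $\cE\ge a$. It also suffices if $a>1$ and $\Lambda\le20a$, since then $a\le20a^3/\Lambda$. Assume therefore that $a>1$, $\cE<a$, and $\Lambda>20a$.

By \eqref{eq:variation}, the function $\bar c(s)\coloneqq\Phi_2(s+1)-\Phi_2(s)$ has total variation at most $17a$. Since $x\ge\Lambda/2-2a$, at least $\Lambda/(8a)$ of the intervals $[(2j-1)a,(2j+1)a]$ with $j\ge0$ lie to the left of $x$. On one of them, say $W=[w,w+2a]$, the variation of $\bar c$ is at most $136a^2/\Lambda$. Put $\gamma\coloneqq\bar c(w)$. The integrals of $\bar c$ and $c_2$ over any interval differ by at most one. Hence every interval $U\subseteq W$ satisfies
\[
 \Bigl|\int_Uc_2-\gamma|U|\Bigr|\le\zeta\coloneqq1+\frac{272a^3}{\Lambda}.
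\]

Write $\delta_-\coloneqq\int_{-a}^w\delta$ and $\delta_+\coloneqq\int_w^\infty\delta$. Moving $[-a,a]$ onto $W$ in \eqref{eq:transport} gives
\[
 2a\gamma\ge a-2-\delta_--\zeta .
\]
The interval $[x,y]$ arises from at most two subintervals of $W$ of total length $2h$. A second use of \eqref{eq:transport}, with $h\le a$ and \eqref{eq:drop}, gives
\[
 \int_x^yc_2\ge2h\gamma-2\zeta-\delta_+
 \ge h-2-3\zeta-\delta_--\delta_+
 \ge h-\cE-13-3\zeta .
\]
Now \eqref{eq:high-start} yields $\chi\le m+17+3\zeta$, as required.
\end{proof}

\section{Nested grid codes and the two-sender rate region}\label{sec:codes}
Each sender will displace one fixed single-mode state. We give the construction for $k$ senders, since the proof is the same, and then specialize to two.

\subsection{Nested grid states}
Normalize the quadratures by $\hat a=\sqrt\pi(\hat q+i\hat p)$. The photon number is $\pi(\hat q^2+\hat p^2)-1/2$, and $e^{2\pi id\hat p}$ translates wavefunctions by $d$. We write $Q$ and $P$ for the outcomes of measuring $\hat q$ and $\hat p$ in separate experiments.

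Choose a width $w>0$, steps $d_1,\ldots,d_J$, and positive integers $D_1,\ldots,D_J$, with $w\le d_1$ and $D_jd_j\le d_{j+1}$. Let $\varphi(q)\coloneqq\sqrt{2/w}\sin(\pi q/w)$ on $[0,w]$, and zero elsewhere. The \emph{nested grid state} with these parameters is
\begin{equation}\label{eq:comb}
 \psi(q)\coloneqq(D_1\cdots D_J)^{-1/2}
 \sum_{b_1=0}^{D_1-1}\cdots\sum_{b_J=0}^{D_J-1}\varphi\Bigl(q-\sum_jb_jd_j\Bigr).
\end{equation}
By induction, $w+\sum_{l\le j}(D_l-1)d_l\le D_jd_j$. The peaks therefore do not overlap, the state is normalized, and
\begin{equation}\label{eq:moments}
 0\le Q\le D_Jd_J,\qquad \ee P^2=\frac1{4\pi^2}\int|\psi'|^2=\frac1{4w^2}.
\end{equation}
Each random digit of the position makes a corresponding digit of the momentum nearly definite.

\begin{lemma}\label{lem:comb}
For every $j$ and $u>0$, the state \eqref{eq:comb} satisfies $\Pr\{D_j\|d_jP\|\ge u\}\le1/u$.
\end{lemma}
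\begin{proof}
For an integer $l\ge0$, translation by $ld_j$ carries at least a fraction $1-l/D_j$ of the peaks onto peaks. Since $\psi\ge0$, it follows that $\ee\cos(2\pi ld_jP)\ge1-l/D_j$. With $M\coloneqq\lceil D_j/u\rceil$,
\[
 \ee\Bigl[1-\frac1M\sum_{l=0}^{M-1}\cos(2\pi ld_jP)\Bigr]\le\frac{M-1}{2D_j}\le\frac1{2u}.
\]
The average of cosines is at most $\min\{1,1/(2M\|d_jP\|)\}$, by summing a geometric series. The bracket is thus nonnegative, and it is at least $1/2$ on the stated event.
\end{proof}

\subsection{A coding bound for aligned bands}
Let $\cV$ be a finite family of compact intervals in $[f,\infty)$ with disjoint interiors, called \emph{bands}. The family is \emph{aligned} if two conditions hold:
\begin{enumerate}
\item[(A1)] Each reflected band $r_i(V)$, for $i\in[k]$ and $V\in\cV$, lies in $(-\infty,f]$ or in $[f,\infty)$.
\item[(A2)] Any two reflected bands in $[f,\infty)$ are equal or have disjoint interiors.
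\end{enumerate}
Let $T$ be the union of the bands, put $T^*\coloneqq\bigcup_ir_i(T)$, and define
\begin{equation}\label{eq:mu}
 \mu(\tau)\coloneqq\tfrac12\bigl|[f,\tau]\cap T\bigr|+\tfrac12\bigl|[f,\tau]\setminus T^*\bigr|,
\end{equation}
with $\mu(\tau)=0$ for $\tau<f$. The senders will clear the momentum noise from the levels $T$, at the price of position noise on the levels $T^*$.

\begin{proposition}[Aligned bands]\label{prop:aligned}
For every aligned family of $J$ bands, there are independent finite ensembles of single-mode states, each state obeying its sender's photon constraint, such that
\[
 I(X_S;B|X_{S^c})\ge\mu(t_S)-O_k(J+1)\qquad\text{for all }S.
\]
If all reflected bands lie below the floor, the states can be chosen Gaussian.
\end{proposition}
\begin{proof}
\emph{Guard intervals.} Put $\kappa\coloneqq\log(64k)$. Shrink each band symmetrically, by an amount in $[\kappa,\kappa+1)$ at each end, so that its length is a positive even integer. Delete the bands that are too short for this. Equal reflected bands remain equal, and distinct ones above the floor become separated by at least $2\kappa$. Put
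\[
 f'\coloneqq f+\kappa,\qquad \tau_i\coloneqq t_i-\kappa,\qquad \epsilon\coloneqq2^{f'/2}.
\]
The new family is aligned with respect to $f'$. Evaluating \eqref{eq:mu} with the new bands, the floor $f'$, and the argument $\tau_i$ loses $O_k(J+1)$ relative to $\mu(t_i)$. From now on, $V$, $T$, and $T^*$ refer to the new bands.

\emph{The fixed states.} Define
\[
 w_i\coloneqq\min\{1,\epsilon/\sqrt{\eta_i}\},\qquad
 D_V\coloneqq2^{|V|/2},\qquad
 d_{i,V}\coloneqq\sqrt{\eta_i}\,2^{-(\max V)/2}.
\]
Then
\begin{equation}\label{eq:steps}
 \sqrt{\eta_i}\,d_{i,V}=2^{(\min r_i(V))/2},\qquad
 \sqrt{\eta_i}\,D_Vd_{i,V}=2^{(\max r_i(V))/2},\qquad
 D_Vd_{i,V}\le\frac{\sqrt{\eta_i}}\epsilon\le\frac1{w_i}.
\end{equation}
Call $V$ \emph{active} for Sender~$i$ if $r_i(V)\subseteq[f',\infty)$. A sender with active bands uses the state \eqref{eq:comb}, with width $w_i$ and one pair $(d_{i,V},D_V)$ for each active band. The required ordering of steps follows from \eqref{eq:steps}, because the reflected bands are disjoint and lie above $f'$. A sender without active bands uses the squeezed vacuum with $\ee Q_i^2=w_i^2/(4\pi)$. In both cases,
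\begin{equation}\label{eq:second}
 \ee Q_i^2\le w_i^{-2},\qquad \ee P_i^2\le\tfrac14w_i^{-2}.
\end{equation}

For an inactive band, \eqref{eq:steps} bounds $D_Vd_{i,V}$ by both $\epsilon/\sqrt{\eta_i}$ and its reciprocal, and hence by $w_i$. Markov's inequality then gives the tail bound of Lemma~\ref{lem:comb} for this band too. Integrating the tail shows that
\begin{equation}\label{eq:half-moment}
 \ee\sqrt{D_V\|d_{i,V}P_i\|}\le2\qquad\text{for all $i$ and $V$}.
\end{equation}

\emph{Modulation and energy.} A sender with $\tau_i\le f'$ does not modulate, and its information bound is trivial. Any other sender displaces its state by $(X_i^q,X_i^p)/\sqrt{\eta_i}$, where
\[
 X_i^q\coloneqq\epsilon\,b,\qquad X_i^p\coloneqq\sum_Vb_V\,2^{(\min V)/2}.
\]
The digits are independent uniform integers in the ranges
\[
 0\le b<\bigl\lfloor2^{(\tau_i-f')/2}\bigr\rfloor,\qquad
 0\le b_V<\bigl\lfloor2^{|V\cap[f',\tau_i]|/2}\bigr\rfloor .
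\]
The terms of $X_i^p$ from bands below $V$ sum to less than $2^{(\min V)/2}$, and both displacements $X_i^q,X_i^p$ lie in $[0,2^{\tau_i/2}]$.

If $\ell_i\le\kappa$, then $v_i\le f'$ and $\tau_i\le f'$, so the sender transmits vacuum. If $\ell_i>\kappa$, then $w_i^{-2}\le2^{\ell_i-\kappa}$, and each input displacement has square at most $2^{\ell_i-\kappa}$. By \eqref{eq:second}, every transmitted state has at most $\frac{13}2\pi\,2^{\ell_i-\kappa}<2^{\ell_i-1}\le N_i$ photons on average.

\emph{Reduction to two classical channels.} Choose $i\in S$ with $t_i=t_S$, and suppose that $\tau_i>f'$. Let $Z^q\coloneqq\sum_j\sqrt{\eta_j}Q_j$ and $Z^p\coloneqq\sum_j\sqrt{\eta_j}P_j$ be the output quadratures of the undisplaced states. Apply the chain rule, and then measure one quadrature in each term:
\begin{align}
 I(X_S;B|X_{S^c})
 &\ge I(X_i^q;B|X_{[k]\setminus\{i\}})+I(X_i^p;B|X_i^qX_{[k]\setminus\{i\}})\notag\\
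 &\ge I(X_i^q;X_i^q+Z^q)+I(X_i^p;X_i^p+Z^p).\label{eq:split}
\end{align}
This step does not require a joint measurement of the quadratures. To estimate both terms, we use the bound
\begin{equation}\label{eq:integer}
 H(\Theta)\le2+4\log\ee\sqrt{1+|\Theta|}
\end{equation}
for an integer-valued random variable $\Theta$. It follows by comparison with the distribution proportional to $(1+|z|)^{-2}$ and Jensen's inequality.

\emph{Momentum.} Recover the digits from the highest band downward. For a band $V$, subtract the higher digits from $X_i^p+Z^p$, divide by $2^{(\min V)/2}$, and round down. The lower digits contribute a number in $[0,1)$, and the noise contributes $D_V\sum_jd_{j,V}P_j$. The result is therefore congruent to $b_V+\Theta_V$ modulo $D_V$, for an integer with
\[
 |\Theta_V|\le1+\sum_jD_V\|d_{j,V}P_j\| .
\]
Equations \eqref{eq:half-moment} and \eqref{eq:integer} give $H(\Theta_V)=O_k(1)$. The observation and all the $\Theta_V$ determine $X_i^p$, so
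\begin{equation}\label{eq:p-rate}
 I(X_i^p;X_i^p+Z^p)\ge\tfrac12\bigl|[f',\tau_i]\cap T\bigr|-O_k(J).
\end{equation}

\emph{Position.} Let $U$ range over the distinct reflected bands above $f'$. There are at most $kJ$ of them. By \eqref{eq:steps}, senders with the same reflected band have exactly the same received step. Hence $Z^q=Z_0+Z_1$, where $\ee|Z_1|\le k\epsilon$ and
\[
 Z_0=\sum_Uz_U\,2^{(\min U)/2},\qquad z_U\in\{0,\ldots,k2^{|U|/2}-1\}.
\]
Reveal $\Theta\coloneqq\lfloor Z_1/\epsilon\rfloor$, which has entropy $O_k(1)$. The observation then confines $Z_0$ to an interval of length $2^{\tau_i/2}$, and the value of $Z_0$ determines $X_i^q$.

It remains to count the possible values of $Z_0$ in such an interval. Because of the guard intervals, the terms below $U$ sum to less than $2^{(\min U)/2}$. Once the higher digits are fixed, the number of choices for $z_U$ is at most
\[
 \min\bigl\{k2^{|U|/2},\ 2^{(\tau_i-\min U)/2}+2\bigr\}\le3k\,2^{|U\cap[f',\tau_i]|/2}.
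\]
Multiplying over $U$ gives
\begin{equation}\label{eq:q-rate}
 I(X_i^q;X_i^q+Z^q)\ge\tfrac12\bigl|[f',\tau_i]\setminus T^*\bigr|-O_k(J+1).
\end{equation}
Equations \eqref{eq:split}, \eqref{eq:p-rate}, and \eqref{eq:q-rate} prove the proposition.
\end{proof}

\subsection{Choosing the bands for two senders}
\begin{proof}[Proof of Theorems~\ref{thm:two}(b) and~\ref{thm:gaussian}(a)]
We have $g(\eta N_1)\ge x-1$ and $g((1-\eta)N_2)\ge\ell_2-1$. Thus the coherent-state region \eqref{eq:coherent} is within $a+3$ bits of \eqref{eq:YSouter}. If $x\ge\ell_2$, it is within $4$ bits, by \eqref{eq:compare}. We may therefore assume $x<\ell_2=y$. For Theorem~\ref{thm:two}(b), it remains to prove the gap $O(1+\Lambda/a)$ when $a\ge1$.

Subtract $v_2$ from all levels, which does not affect the form of (A1), (A2), or \eqref{eq:mu}. Then
\[
 r_1(s)=-2a-s,\qquad r_2(s)=-s,\qquad t_1=x,\qquad t_2=y,\qquad f=-y_0,
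\]
where $y_0\coloneqq\min\{y,x+2a\}$. If an aligned family has $\mu(y)=y$, then Proposition~\ref{prop:aligned} and \eqref{eq:direct} achieve the region
\begin{equation}\label{eq:target}
 R_1\le\mu(x),\qquad R_1+R_2\le y
\end{equation}
within $O(J+1)$ bits. Its sum rate is within three bits of the sum capacity.

First take the single band $[y_0,y]$. Both reflections lie below the floor, so the states are Gaussian. Here $\mu(y)=y$ and $\mu(x)=\frac12(x+y_0)^+=\min\{m^+,\ell_1\}$. This proves Theorem~\ref{thm:gaussian}(a). It also proves Theorem~\ref{thm:two}(b) if $m\le0$ or $h\ge a$.

In the remaining case, $m>0$, $0<h<a$, and $y_0=y$. Since $y=m+h$ and $\ell_1=m+a-h$, the largest $R_1$ in $\cP(\Sigma(\Lambda))$ is at most $m+u+3$, where
\[
 u\coloneqq\min\{h,\ a-h,\ \dist(m,a\zz)\}.
\]
If $u=0$, the Gaussian family suffices. Otherwise, view $[x,y]$ and $[-y,-x]$ modulo $2a$. They are arcs of length $2h$ on a circle of length $2a$, with centers at distance $2\dist(m,a\zz)$. The part of the first outside the second is an arc of length $2u$. Hence there is an interval $U_0\subseteq[x,y]$ of length $2u$ such that no translate $U_j\coloneqq U_0-2aj$ overlaps $[-y,-x]$.

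Let $U_0,\ldots,U_{J-1}$ be the translates in $[-x,y]$. The later ones lie below the floor, and $1\le J\le1+m/a$. Take the bands $V_j\coloneqq-U_j\subseteq[-y,x]$ for $0\le j<J$. They are aligned, because
\[
 r_2(V_j)=U_j,\qquad r_1(V_j)=U_{j+1}.
\]
The interval $U_0$ lies above $x$, and all other $U_j$ with $j\ge1$ lie below $x$. Therefore
\[
 \mu(y)=uJ+(y-uJ)=y,\qquad \mu(x)=uJ+\bigl(m-u(J-1)\bigr)=m+u .
\]
Substitution into \eqref{eq:target} completes the proof.
\end{proof}

\section{An arbitrary fixed number of senders}\label{sec:k}
With $k$ senders there are $k$ reflections. The group that they generate can have dense orbits, and a linear program takes the place of the staircase.

\subsection{The leading-order region}
Given $v\in\rr^k$ and $\ell\in[0,\infty)^k$, define $t_S$, $f$, and $r_i$ as in Section~\ref{subsec:codes}. A \emph{profile} is a measurable function $c\colon\rr\to[0,1]$ such that, almost everywhere,
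\begin{equation}\label{eq:profile}
 c(s)=0\quad(s<f),\qquad c(s)+c(r_i(s))\le1\quad(i\in[k]).
\end{equation}
Let $\cD(v,\ell)$ be the set of nonnegative tuples $R$ for which some profile satisfies
\begin{equation}\label{eq:LP}
 R(S)\le\int_{-\infty}^{t_S}c(s)\,ds\qquad(\varnothing\ne S\subseteq[k]).
\end{equation}

\begin{theorem}[Generalized degrees of freedom]\label{thm:k}
Fix $k$. Consider channels indexed by $L\to\infty$, with capacity regions $\cC_L$, such that
\[
 \log\eta_i=L\bar v_i+o(L),\qquad \log(1+N_i)=L\bar\ell_i+o(L).
\]
\begin{enumerate}
\item[(a)] If $R_L\in\cC_L$, every limit point of $R_L/L$ belongs to $\cD(\bar v,\bar\ell)$.
\item[(b)] Suppose in addition that, for all large $L$,
\begin{equation}\label{eq:arithmetic}
 \prod_i\eta_i^{z_i}=1\quad\text{whenever }z\in\zz^k\text{ and }\sum_iz_i=\sum_iz_i\bar v_i=0 .
\end{equation}
Then every point of $\cD(\bar v,\bar\ell)$ is the limit of some such $R_L/L$.
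\end{enumerate}
\end{theorem}
Condition \eqref{eq:arithmetic} holds for the exact power laws $\eta_i=2^{L\bar v_i}/\sum_j2^{L\bar v_j}$, for every $\bar v$ with $\max_i\bar v_i=0$. It is vacuous when the numbers $\bar v_i-\bar v_k$, $i<k$, are rationally independent.

\subsection{Every code yields a profile}
\begin{proof}[Proof of Theorem~\ref{thm:k}(a)]
Fix a channel and a code. Let $\rho_B$ be the output for a given message tuple, and set $\Phi(s)\coloneqq\ee\Delta_{\rho_B}(0,2^s)$, averaged over messages. This function is nonnegative, nondecreasing, and $1$-Lipschitz. Apply Lemma~\ref{lem:basic}(iii) to a sender attaining the floor, followed by \eqref{eq:floor} and Jensen's inequality. This gives
\begin{equation}\label{eq:k-floor}
 \Phi(f)\le5 .
\end{equation}
Applying the same lemma to any Sender~$i$, followed by \eqref{eq:reflection}, gives
\begin{equation}\label{eq:k-reflection}
 \Phi(s')-\Phi(s)+\Phi(r_i(s))-\Phi(r_i(s'))\le s'-s+4\qquad(s\le s').
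\end{equation}

Now fix $S$, put $\nu\coloneqq2^{t_S}$, and let $B'$ be the output after $\cN_\nu$. The noise cannot decrease the entropy conditioned on $M_{S^c}$. It increases the entropy conditioned on all messages by exactly $n\Phi(t_S)$. Therefore
\[
 I(M_S;B^n|M_{S^c})\le n\Phi(t_S)+I(M_S;B'|M_{S^c}).
\]
The senders in $S$ act through the single mode $\sum_{i\in S}\sqrt{\eta_i/\eta_S}\,\hat a_i$, where $\eta_S\coloneqq\sum_{i\in S}\eta_i$. We may add the noise to that mode instead, with variance $\nu'\coloneqq\nu/\eta_S$. After its mean is removed, independence bounds its photon number per use by $\sum_{i\in S}\eta_iN_i/\eta_S\le k\nu'$. By data processing and Lemma~\ref{lem:basic}(ii), the last information is at most $n[g((k+1)\nu')-\log(1+\nu')]$. Hence
\begin{equation}\label{eq:k-rate}
 \tfrac1nI(M_S;B^n|M_{S^c})\le\Phi(t_S)+\log\bigl(e(k+1)\bigr).
\end{equation}

For each $L$, choose a code satisfying \eqref{eq:fano} for $R_L$ with $\varepsilon=1$, and let $\Phi_L$ be its function. By the Arzel\`a--Ascoli theorem, every subsequence of the functions $s\mapsto\Phi_L(Ls)/L$ has a further subsequence that converges locally uniformly. The limit satisfies \eqref{eq:k-floor} and \eqref{eq:k-reflection} for $(\bar v,\bar\ell)$, without the additive constants. Its derivative is therefore a profile, and \eqref{eq:k-rate} gives \eqref{eq:LP}.
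\end{proof}

\subsection{Every profile yields a code}
We approximate the level sets of a profile by aligned families. The tiling that we use is an explicit Rokhlin tower, a standard device in ergodic theory.

\begin{proof}[Proof of Theorem~\ref{thm:k}(b)]
Until the last paragraph, all levels and reflections refer to $(\bar v,\bar\ell)$. Fix a profile $c$ and $\varepsilon>0$. Convolution with an even probability density preserves the reflection constraints, as does multiplication by a cutoff with values in $[0,1]$. At a cost of $\varepsilon$ in \eqref{eq:LP}, we may thus assume that $c$ is continuous, has compact support in $(f,\infty)$, and satisfies \eqref{eq:profile} everywhere.

\emph{A nearly invariant tiling.} The numbers $2(\bar v_i-\bar v_j)$ generate a subgroup of $\rr$. Let $\omega_1,\ldots,\omega_d$ be a basis over $\zz$, with $d=0$ allowed. Let the integer $M_0$ bound the absolute values of the coordinates of these generators. Fix an integer $M>2M_0$ and $0<\theta<1/4$. By Kronecker's approximation theorem, there are arbitrarily large real $\Omega$ with
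\begin{equation}\label{eq:kronecker}
 \|\Omega\omega_l-M^{-l}\|<\frac{\theta M^{-d-1}}{d+1}\qquad(1\le l\le d).
\end{equation}
For $z\in\zz$ and $b\in\{0,\ldots,M-1\}^d$, define the tile
\begin{equation}\label{eq:tile}
 V(z,b)\coloneqq\Omega^{-1}\bigl[z+2\theta M^{-d},\ z+(1-2\theta)M^{-d}\bigr]+\sum_lb_l\omega_l .
\end{equation}
The sums $\sum_lb_lM^{-l}$ run once through the multiples of $M^{-d}$ in $[0,1)$. By \eqref{eq:kronecker}, each cell of the grid $\Omega^{-1}M^{-d}\zz$ thus contains exactly one tile in its interior. In particular, the tiles are disjoint.

Call a tile \emph{inner} if $M_0\le b_l<M-M_0$ for all $l$. The inner tiles form a set of period $1/\Omega$ and density $(1-4\theta)(1-2M_0/M)^d$. If $V$ is inner, then $V+2(\bar v_j-\bar v_i)$ is a tile, and its image under $r_j$ is $r_i(V)$. Any two reflections of inner tiles are therefore equal or disjoint. Discard the at most $k$ tiles that contain one of the points $r_i(f)$.

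\emph{Level sets.} For $u\in(0,1)$, let $\cV_u$ consist of the remaining inner tiles on which $c>u$. This is a finite aligned family. Denote its associated sets and function by $T_u$, $T_u^*$, and $\mu_u$.

Choose $u$ uniformly. A point of a remaining inner tile $V$ lies in $T_u$ with probability $\min_Vc$. If $s\in T_u^*$, then $c(r_i(s))>u$ for some $i$, so $u<1-c(s)$ by \eqref{eq:profile}. Thus $\Pr\{s\notin T_u^*\}\ge c(s)$. Take $M$ large, $\theta$ small, and then $\Omega$ large. Uniform continuity of $c$ and \eqref{eq:mu} give
\begin{equation}\label{eq:average}
 \int_0^1\mu_u(t_S)\,du\ge\int_{-\infty}^{t_S}c(s)\,ds-\varepsilon\qquad\text{for all }S.
\end{equation}

\emph{Return to the channel.} Condition \eqref{eq:arithmetic} says that the assignment
\[
 2(\bar v_i-\bar v_j)\longmapsto\frac2L\log\frac{\eta_i}{\eta_j}
\]
extends to a group homomorphism. Let $\omega_l^{(L)}$ be the image of $\omega_l$, so that $\omega_l^{(L)}\to\omega_l$. In each family $\cV_u$, replace $\omega_l$ by $\omega_l^{(L)}$ in \eqref{eq:tile}, and multiply the tiles by $L$. The translation property of inner tiles now holds exactly for the actual channel. The strict inequalities \eqref{eq:kronecker} persist for large $L$, and so does the separation of the bands and their reflections from the floor. The new families are thus aligned. Their sizes are independent of $L$, and their values in \eqref{eq:mu} are $L\mu_u(t_S)+o(L)$.

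Only finitely many families occur. Use the ensembles of Proposition~\ref{prop:aligned} independently on the modes of a block, in proportions approximating the probabilities of these families. The mutual informations add over modes. Equations \eqref{eq:direct} and \eqref{eq:average} then achieve $L$ times the region \eqref{eq:LP} within $3\varepsilon L$ bits for all large $L$. Finally, let $\varepsilon\to0$.
\end{proof}

\section{Relation to earlier approaches and scope}\label{sec:relation}

\subsection{Non-Gaussian states at a beamsplitter}
When $R_2=0$, Sender~2 is a passive helper. Oskouei, Mancini, and Winter~\cite{OMW} gave a multi-letter expression for the corresponding energy-constrained classical capacity. Theorem~\ref{thm:two} evaluates that capacity for a beamsplitter up to the stated gap. Huber and K\"onig~\cite{HK} compared capacity with coherent-state rates for a fixed non-Gaussian environment. Here the second input is optimized and may be entangled over the block.

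Non-Gaussian helpers are already known to aid \emph{quantum} communication. Lami \textit{et al}.~\cite{LPGH} obtained positive quantum capacity at arbitrarily small transmissivity with Fock states. Wang and Jiang~\cite{WJ} obtained perfect transmission with ideal grid states on matched lattices. Our code at the first tooth, $\alpha=1$, is essentially the grid-state displacement sensor of Duivenvoorden, Terhal, and Weigand~\cite{DTW}, used for communication. To our knowledge, the relation in Theorem~\ref{thm:uncertainty}, the converses derived from it, and the nested codes that meet them are new.

\subsection{Sources of the methods}
Lemma~\ref{lem:basic}(iv) is an integrated form of the quantum Stam inequality of K\"onig and Smith~\cite{KS}, proved by the mutual-information method of De Palma and Trevisan~\cite{DPT}. Studying a convolution through its entropy at successive scales is familiar from the work of Hochman~\cite{Hochman}. The quantum ingredient here is the reflection of scales, which comes from the equal entropies of the two halves of a pure state.

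The description of signals by levels follows the deterministic models of Avestimehr, Diggavi, and Tse~\cite{ADT}. Making several senders' noise occupy the same digits is a form of interference alignment~\cite{CJS,MOMK}. Once the ensembles are chosen, the decoding is supplied by the existing theorems~\cite{Winter,Sen,Wilde}.

\subsection{Limitations of the statement}
The results have additive gaps, and we have not optimized the constants. They give no new information at low photon number or for a nearly balanced two-port beamsplitter. Corollary~\ref{cor:equal}(c) shows that the square-root gap is necessary for our pentagon. It does not exclude a different formula with a universal constant gap. For $k\ge3$, we have not determined the region when \eqref{eq:arithmetic} fails.

A large gain also requires small internal loss. Loss is modeled by an extra port with transmissivity $\eta_0$ and photon number zero, which raises the floor to at least $\log\eta_0$. By \eqref{eq:k-floor} and \eqref{eq:k-rate}, no encoding then improves on coherent states by more than $\log(1/\eta_0)+O_k(1)$ bits. We make no claim about efficient state preparation or decoding.

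\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of contributions}
A bosonic state can resolve displacements at one scale only by giving up the reciprocal scale. At a beamsplitter, each sender imposes this constraint about its own received vacuum level. Together with the photon limits, these constraints determine the leading-order capacity region for any fixed number of senders under power-law scaling. For two senders, they lead to an explicit pentagon with a controlled gap at all parameter values. Nested grid states attain these regions and can double the weak sender's rate over every Gaussian encoding.

\subsection{Future directions}
\paragraph{A universal constant gap.}
Each additional grid costs our codes a bounded number of bits, and Theorem~\ref{thm:gaussian}(c) shows that some accumulating cost is unavoidable. Its exact value would describe the crossover near $\Lambda\asymp a^2$, where the teeth begin to fade.

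\paragraph{Nearly resonant transmissivities.}
For three or more senders, it remains to decide whether small violations of \eqref{eq:arithmetic} can shrink the leading-order region. Two strong senders with almost equal transmissivities are the first case to examine.

\paragraph{Several receivers.}
Theorem~\ref{thm:uncertainty} holds for every state and does not refer to a particular network. It may therefore yield converses for broadcast, relay, and interference networks with nonclassical inputs.

\end{document}
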